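# Testing and Correcting q-ary Sparse Linear Codes of Large Distance, without Small Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $t\ge\gamma>0$. We show that every sufficiently long linear code in $\mathbb F_q^n$ with at most $n^t$ codewords and relative distance at least $1-\frac1q-n^{-\gamma}$ is strongly locally testable and self-correctable with $t/\gamma+O(1)$ queries, independently of $q$. Earlier results needed small bias for testing when $q>2$, and for self-correction even when $q=2$. If the code is also $n^{-\gamma}$-biased, we test it with $\lfloor t/\gamma\rfloor+2$ queries and correct it with $\lfloor t/\gamma\rfloor+1$. When $\gamma<\frac12$ and $t/\gamma$ is not an integer, these two numbers are exactly optimal for the class, and our bounds without the bias condition are within one query of optimal. We also obtain local list-decoding without the bias condition.

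## 1 Introduction

We study how many symbols of a received word must be read to detect or correct errors in a linear code with few codewords. Write $\mathrm{wt}(u)$ for the fraction of nonzero coordinates of $u\in\mathbb F_q^n$, and put $\delta(u,v)=\mathrm{wt}(u-v)$. For a linear code $C\subseteq\mathbb F_q^n$, let $\delta(v,C)$ be the distance from $v$ to the nearest codeword.

We call $C$ a *$(t,\gamma)$-code* if $|C|\le n^t$ and every nonzero codeword has weight at least $1-\frac1q-n^{-\gamma}$. We call it *biased* (short for $n^{-\gamma}$-biased) if these weights are also at most $1-\frac1q+n^{-\gamma}$. Any code containing the all-ones word violates this second condition for fixed $q$ and large $n$. We show that the condition is not needed for either of the following properties.

DEFINITION 1.1. *A strong tester for $C$ is a randomized algorithm with oracle access to $v\in\mathbb F_q^n$. It always accepts codewords, and it rejects each $v$ with probability at least a positive constant times $\delta(v,C)$.*

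DEFINITION 1.2. *A self-corrector for $C$ is a randomized algorithm that receives $i\in[n]$ and oracle access to a word within distance $\tau$ of a codeword $c$, where $\tau>0$ is a constant. It outputs $c_i$ with probability at least a constant greater than $\frac12$.*

### 1.1 Prior work and motivation

Blum, Luby and Rubinfeld [4] gave constant-query algorithms for the Hadamard code, and Kaufman and Litsyn [7] treated almost-orthogonal codes. Kaufman and Sudan [8] proved that binary $(t,\gamma)$-codes are locally testable, and that the biased ones are self-correctable.

Machmouchi [13] obtained both properties for biased codes over $\mathbb F_q$. The analysis of the tester there takes at least $\max\{(t+1)/\gamma,\,16(q^2+q)\}$ queries. That paper asks whether the bias condition can be removed, noting that for self-correction this is open even over $\mathbb F_2$. It also asks for list-decoding of sparse $q$-ary codes.

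Kopparty and Saraf proved local testability of sparse biased codes over abelian groups [10]. They also tested and list-decoded sparse biased binary codes in the high-error regime [11]. In the other direction, Ben-Sasson and Viderman [3] showed that sparsity alone is insufficient, and that $n^{-\gamma}$ cannot be weakened to $n^{-o(1)}$. To our knowledge, the need for the upper bound on the weights and the optimal number of queries were both unresolved.

### 1.2 Summary of results

Fix $t\ge\gamma>0$ and put $r=\lfloor t/\gamma\rfloor+1\ge2$. We consider three classes of $(t,\gamma)$-codes, each with its own parameter $k$.

| Case | Additional assumption | $k$ |
|---|---|---|
| (a) | $C$ is biased, $q$ is arbitrary | $r$ |
| (b) | $q\ge3$ | $r+1$ |
| (c) | $q=2$ | $r+2$ |

Cases (b) and (c) together cover all $(t,\gamma)$-codes. In Theorems 1, 2 and 4, $C$ is a code in one of the three classes and $n\ge n_0(t,\gamma)$. The algorithms know $C$ and are nonadaptive.

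**Theorem 1.** *$C$ has a strong tester that makes at most $k+1$ queries and rejects each $v$ with probability at least $\frac1{200}\min\{k\,\delta(v,C),1\}$.*

**Theorem 2.** *$C$ has a self-corrector that makes at most $k$ queries. If $c\in C$ and $\delta(v,c)\le\tau$, then for every $i$ it outputs $c_i$ with probability at least $1-3k\tau-o(1)$. In particular, it succeeds with probability at least $\frac23$ when $\tau=\frac1{10k}$.*

These query counts cannot be improved by much.

**Theorem 3.** *Fix a prime power $q$. Suppose that $\gamma<\frac12$ and that $t/\gamma$ is not an integer. The following hold for infinitely many $n$, even for adaptive algorithms.*

1. *Some biased $(t,\gamma)$-code needs at least $r$ queries for self-correction and $r+1$ for strong testing.*
2. *If $q=2$, or if $\frac32<t/\gamma<2$, then some $(t,\gamma)$-code needs at least $r+1$ queries for self-correction and $r+2$ for strong testing.*

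For such $t$ and $\gamma$, Theorems 1 and 2 are therefore exact in case (a) and within one query in cases (b) and (c). In case (b) they are exact when $\frac32<t/\gamma<2$.

The last result answers the list-decoding question of [13].

**Theorem 4.** *Let $0<\xi\le1$. A randomized procedure outputs $O(q^2\xi^{-2k})$ oracle algorithms, each making $O(k\xi^{-2k})$ queries, with the following property. Let $c\in C$ and $\delta(v,c)\le(1-\frac1q)(1-\xi)$. With probability at least $\frac9{10}$, one of these algorithms, given oracle $v$ and any index $i$, outputs $c_i$ with probability at least $\frac23$.*

As in [7, 8, 13], we use the MacWilliams identity and the Johnson bound. Sampling coordinates independently, which avoids Krawtchouk polynomials, comes from [10, 11]. The Fourier analysis of the test goes back to [2, 9], and $r$ is the number given by Chung's eigenvalue bound on the diameter [5]. The comparison of even moments in Section 2 is the classical Hardy–Littlewood majorant argument, used for linearity testing on the slice in [12].

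The additional step is to split words at roughly the square root of the bias. Words above this threshold are controlled by the Johnson bound. Those below it are controlled by moments, and the nonnegativity of odd moments takes the place of the bias condition.

### 1.3 Organization of the paper

Section 2 studies low-weight words in the cosets of the dual code. Section 3 proves Theorem 1, Section 4 proves Theorems 2 and 4, and Section 5 proves Theorem 3.

## 2 Low-weight words in cosets of duals of sparse codes

Throughout Sections 2–4, every $o(1)$ term is bounded by a function of $n,t,\gamma$ alone. Set
$$N=|C|,\qquad \epsilon=2n^{-\gamma},\qquad \zeta=\frac{\gamma r-t}{4}\in\Big(0,\frac\gamma4\Big],\qquad \eta=n^{\zeta-\gamma/2}.$$
Then
$$\eta,\qquad \epsilon/\eta^2,\qquad N\epsilon^r,\qquad \eta^2N\epsilon^{r-1}\qquad\text{are all }o(1).\tag{1}$$
Let $\ell=r$ in case (a), and let $\ell=r+1\ge3$ in cases (b) and (c).

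### 2.1 Characters and the MacWilliams identity

A *step* is a uniformly random vector $\omega=\lambda e_i$, with $i\in[n]$ and $\lambda\in\mathbb F_q^*$. We call $i$ its *index*. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$, and let $\chi_u(y)=\psi(\langle y,u\rangle)$. Define
$$\beta(u)=\mathbb E\,\chi_u(\omega)=1-\frac q{q-1}\mathrm{wt}(u),\qquad M_j=\sum_{c\in C}|\beta(c)|^j.$$
For a complex function $\phi$ on steps, put $\hat\phi(c)=\mathbb E[\phi(\omega)\chi_c(\omega)]$.

#### 2.1.1 Properties

1. For all $u$ and all $\lambda\ne0$, we have $-\frac1{q-1}\le\beta(u)\le1$ and $\beta(\lambda u)=\beta(u)$. Nonzero codewords satisfy $\beta(c)\le\epsilon$, and in case (a) they satisfy $|\beta(c)|\le\epsilon$.

2. For independent steps $\omega_1,\dots,\omega_j$ and any $z\in\mathbb F_q^n$,
$$N\,\mathbb E\Big[\prod_{a=1}^j\phi_a(\omega_a)\cdot\mathbf 1\big[\omega_1+\dots+\omega_j\in z+C^\perp\big]\Big]=\sum_{c\in C}\overline{\chi_c(z)}\prod_{a=1}^j\hat\phi_a(c).$$

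3. If $j$ is odd, then $M_j\le2(1+N\epsilon^j)$.

4. If $j\ge 2$ is even and $|\phi|\le1$, then $\sum_{c\in C}|\hat\phi(c)|^j\le M_j$. In particular, $\sum_{u\in v+C}|\beta(u)|^j\le M_j$ for every $v$.

*Proof.* Property 1 is immediate. For Property 2, substitute $N\mathbf 1[y\in C^\perp]=\sum_c\chi_c(y)$ and use independence.

Taking $z=0$ and all $\phi_a=1$ gives $\sum_c\beta(c)^j\ge0$. For odd $j$, the negative terms of this sum are therefore outweighed by the positive ones, which total at most $1+N\epsilon^j$. This proves Property 3.

For Property 4, take $z=0$. Let half of the $\phi_a$ equal $\phi$, and let the others equal $\omega\mapsto\overline{\phi(-\omega)}$. The right side of Property 2 becomes $\sum_c|\hat\phi(c)|^j$. The left side is at most its value when all $\phi_a=1$, which is $M_j$. The last assertion is the case $\phi=\chi_v$. □

Since $\epsilon\le\eta$ for large $n$, the nonzero codewords split into
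$$H=\{c\in C:\beta(c)<-\eta\}\quad\text{and}\quad U=\{c\in C:|\beta(c)|\le\eta\}.$$
The set $H$ of heavy words is empty in case (a). We first give a weighted form of the Johnson bound.

**Lemma 5.**

1. *Let $B\subseteq v+C$ consist of words with $|\beta(u)|>\eta$. If $\beta$ has constant sign on $B$, or if we are in case (a), then $\sum_{u\in B}\beta(u)^2\le1+o(1)$.*
2. *If $q\ge3$, then $\sum_{c\in H}|\beta(c)|^3\le\frac14+o(1)$.*

*Proof.* Put $S=\sum_{u\in B}\beta(u)^2$ and $g=\sum_{u\in B}\beta(u)\chi_u(\omega)$. Since $\mathbb Eg=S$,
$$S^2\le\mathbb E|g|^2=S+\sum_{u\ne u'\in B}\beta(u)\beta(u')\beta(u-u').$$
Each $u-u'$ here is a nonzero codeword. Under either hypothesis, its term is at most
$$\epsilon|\beta(u)\beta(u')|\le(\epsilon/\eta^2)\,\beta(u)^2\beta(u')^2.$$
Thus $S^2\le S+o(1)S^2$, which proves part 1.

Now take $B=H$, a set closed under nonzero scalars. The pairs with $u'=\lambda u$ and $\lambda\notin\{0,1\}$ contribute exactly $-(q-2)\sum_H|\beta|^3$. Bounding the other pairs as before gives
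$$(q-2)\sum_H|\beta|^3\le S-S^2+o(1)\le\tfrac14+o(1).\qquad\square$$

The next lemma shows that nearly balanced words are negligible. It determines the number of queries.

**Lemma 6.** *For every $\phi$ with $|\phi|\le1$ and every $v\in\mathbb F_q^n$,*
$$S_1:=\sum_{c\in U}|\hat\phi(c)|\,|\beta(c)|^{\ell-1}=o(1),\qquad S_2:=\sum_{\substack{u\in v+C\\|\beta(u)|\le\eta}}|\beta(u)|^{\ell+1}=o(1).$$

*Proof.* Suppose first that $\ell$ is even, and let $W=\sum_U|\beta|^\ell$. In case (a), $W\le N\epsilon^r$. In the other cases $r=\ell-1$ is odd, so Property 3 gives $W\le\eta M_r\le2\eta(1+N\epsilon^r)$. Either way $W=o(1)$.

Lemma 5 applied to $H$ now gives $M_\ell\le2+o(1)$. By Hölder's inequality and Property 4,
$$S_1\le M_\ell^{1/\ell}W^{1-1/\ell}=o(1),\qquad S_2\le\eta M_\ell=o(1).$$

Suppose next that $\ell$ is odd, and let $m=\ell-1$. Put $b=\epsilon$ in case (a) and $b=\eta$ otherwise, so that $|\beta|\le b$ on $U$. Hölder's inequality and Property 4 give
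$$S_1\le b\sum_{c\in C}|\hat\phi(c)|\,|\beta(c)|^{m-1}\le bM_m,\qquad S_2\le\eta^2M_m.$$
In case (a), we have $b\le\eta^2$ and $M_m\le1+N\epsilon^{r-1}$, so (1) finishes the proof.

In the other cases, $m=r$ is even. Splitting $C$ into $\{0\}$, $H$ and $U$ gives $M_r\le3+\eta M_{r-1}$. By Property 3 and (1),
$$\eta M_r\le3\eta+2\eta^2(1+N\epsilon^{r-1})=o(1).\qquad\square$$

### 2.2 Sampling from a coset of the dual

A *walk* is a sequence of independent steps $\omega_1,\dots,\omega_L$, and we write $y$ for their sum. In cases (a) and (b), $L=\ell$. In case (c), $L$ is uniform on $\{\ell,\ell+1\}$, because the dual of a binary code may contain only words of even weight. Thus $L\le k\le L+1$ always. Put
$$p(x)=\mathbb E\,x^L=\begin{cases}x^\ell&\text{in cases (a) and (b)},\\ x^\ell(1+x)/2&\text{in case (c)}.\end{cases}$$
Let $h(z)=N\Pr[y\in z+C^\perp]$. For $E\subseteq[n]$, let $X_E$ count the steps of the walk whose index lies in $E$.

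**Lemma 7.** *For every $z\in\mathbb F_q^n$ and every $E$ with $|E|\le\tau n$:*

1. *$|h(z)-1|\le\frac14+o(1)$. In particular, $0<h(z)\le1.3$.*
2. *$N\Pr[y\in z+C^\perp,\ X_E>0]\le2k\tau+o(1)$.*
3. *If $\tau\le\frac1{3k}$, then $N\Pr[y\in z+C^\perp,\ X_E=0]\ge\frac1{13}$.*

*Proof.* By Property 2, $h(z)=\sum_c\overline{\chi_c(z)}\,p(\beta(c))$. The zero word contributes $1$. The set $U$ contributes $o(1)$, by Lemma 6 with $\phi=1$.

It remains to bound $\sum_H|p(\beta)|$. In case (b) it is at most $\frac14+o(1)$, by Lemma 5(2). In case (c) we have $|p(x)|\le x^2/8$ on $[-1,0]$, so it is at most $\frac18+o(1)$, by Lemma 5(1). This proves part 1.

Let $\phi$ be the indicator that the index of a step lies in $E$. Then $|\hat\phi|\le\tau$, and Property 2 gives
$$N\,\mathbb E\big[X_E\,\mathbf 1[y\in z+C^\perp]\big]=\sum_{c\in C}\overline{\chi_c(z)}\,\hat\phi(c)\,p'(\beta(c)).$$
On $[-1,1]$ we have $|p'(x)|\le k|x|^{\ell-1}$. Hence the zero word contributes at most $k\tau$, and $U$ contributes $o(1)$ by Lemma 6. If $H$ is nonempty, then $\ell\ge3$, so $H$ contributes at most $k\tau\sum_H\beta^2\le k\tau+o(1)$. This proves part 2.

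Part 3 follows by subtraction, since $\frac34-\frac23>\frac1{13}$. □

## 3 Local Testing

The tester checks $v$ against a random dual word of low weight. It runs one of two checks, each with probability $\frac12$.

$T^v$:

- **Long check.** Sample a walk and an independent extra step $\omega_0$, jointly conditioned on $y^+=\omega_0+y\in C^\perp$. Accept if and only if $\langle y^+,v\rangle=0$.
- **Short check.** Sample a walk conditioned on $y\in C^\perp$. Accept if and only if $\langle y,v\rangle=0$.

Both conditioning events have positive probability by Lemma 7. The tester makes at most $k+1$ queries and accepts all codewords. Define
$$P(x)=xp(x),\qquad Z(v)=\sum_{u\in v+C}P(\beta(u)),\qquad R(v)=N\Pr[y^+\in C^\perp,\ \langle y^+,v\rangle\ne0].$$

**Proposition 8.** *The long check rejects $v$ with probability at least $R(v)/1.3$. Moreover, $R(v)=(1-\frac1q)(Z(0)-Z(v))$.*

*Proof.* Property 2 with all $\phi_a=\chi_v$ gives
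$$Z(v)=N\,\mathbb E\big[\chi_v(y^+)\mathbf 1[y^+\in C^\perp]\big].$$
In particular, $Z(0)=N\Pr[y^+\in C^\perp]=\mathbb E\,h(-\omega_0)\le1.3$. The rejection probability is $R(v)/Z(0)$, which proves the first claim.

The distribution of $y^+$ is invariant under nonzero scalars. So on the event $y^+\in C^\perp$, all nonzero values of $\langle y^+,v\rangle$ are equally likely. Therefore $Z(v)=(Z(0)-R(v))-R(v)/(q-1)$. □

We treat words close to the code and words far from it separately.

**Lemma 9.** *If $\delta=\delta(v,C)\le\frac1{3k}$, the long check rejects with probability at least $k\delta/17$.*

*Proof.* Let $E$ be the set of $\delta n$ positions where $v$ differs from a nearest codeword $c$. If $y^+\in C^\perp$ and exactly one of the $L+1$ steps has its index in $E$, then $\langle y^+,v\rangle=\langle y^+,v-c\rangle\ne0$. Given $L$, the steps are exchangeable, and $L+1\ge k$. Hence
$$R(v)\ge kN\Pr\big[\text{the index of }\omega_0\text{ is in }E,\ \ y\in-\omega_0+C^\perp,\ \ X_E=0\big]\ge\frac{k\delta}{13}.$$
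The last inequality applies Lemma 7(3) to each fixed $\omega_0$. Now use Proposition 8. □

**Lemma 10.** *If $\delta(v,C)>\frac1{3k}$, one of the two checks rejects with probability at least $\frac1{100}$.*

*Proof.* By Proposition 8, it is enough that $Z(0)-Z(v)\ge0.03$. We prove this in all but one situation, which the short check handles.

Every $u\in v+C$ satisfies $\beta(u)\le\alpha$, where
$$\alpha=1-\frac{q}{3k(q-1)}\ge\frac23,\qquad \alpha^{\ell-1}\le\exp\Big(-\frac q{q-1}\cdot\frac{\ell-1}{3k}\Big).$$
Let $A(v)$ be the part of the sum $Z(v)$ that comes from words with $\beta(u)<-\eta$. Words with $|\beta(u)|\le\eta$ contribute $o(1)$, by Lemma 6. Words with $\beta(u)>\eta$ contribute at most $\alpha^{\ell-1}+o(1)$, by Lemma 5(1) and the bound $P(x)\le\alpha^{\ell-1}x^2$ on $[0,\alpha]$. Lemma 6 also gives $Z(0)=1+A(0)+o(1)$. Hence
$$Z(0)-Z(v)\ge1-\alpha^{\ell-1}-\big(A(v)-A(0)\big)-o(1).\tag{2}$$

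*Case (b).* Here $\ell=k\ge3$. On $[-\frac1{q-1},0]$, the polynomial $P$ has constant sign and $|P(x)|\le x^2/(q-1)^2$. So Lemma 5(1) gives $A(v)-A(0)\le(q-1)^{-2}+o(1)$. Up to $o(1)$, the amount subtracted from $1$ in (2) is at most $e^{-1/3}+\frac14$ if $q=3$, and at most $e^{-2/9}+\frac19$ if $q\ge4$. Both are less than $0.967$.

*Case (c).* Here $\ell-1=k-2\ge k/2$, so $\alpha^{\ell-1}\le e^{-1/3}$. On $[-1,0]$ we have $|P(x)|\le\frac2{27}x^2$, so $|A(v)|$ and $|A(0)|$ are at most $\frac2{27}+o(1)$. The claim follows because $e^{-1/3}+\frac4{27}<0.87$.

*Case (a).* Here $\ell=k\ge2$, $A(0)=0$ and $\alpha^{\ell-1}\le e^{-1/6}<0.85$.

- If $k$ is even, then $A(v)\le0$, and (2) suffices.
- If $\beta\ge-\alpha$ throughout $v+C$, apply Lemma 5(1) to all words with $|\beta(u)|>\eta$ together. This gives $Z(v)\le\alpha^{\ell-1}+o(1)$, which again suffices.
- Otherwise $k$ is odd, and some $u\in v+C$ has $\beta(u)<-\alpha\le-\frac23$. This forces $q=2$, and the set $E$ of zeros of $u$ has size less than $n/(3k)$. By Lemma 7, the short check has $X_E=0$ with probability at least $1/(13\cdot1.3)>\frac1{17}$. When this happens, $\langle y,v\rangle=\langle y,u\rangle=k\bmod2=1$, so it rejects. □

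**Proof of Theorem 1.** Combine Lemmas 9 and 10, losing a factor of $2$ for the choice of check. □

## 4 Self-correctability

The corrector uses the coset of the dual that contains $e_i$.

$SC^v(i)$:

- Sample a walk conditioned on $y\in e_i+C^\perp$.
- Output $\langle y,v\rangle$.

**Proof of Theorem 2.** The algorithm makes at most $k$ queries. Let $E=\{j:v_j\ne c_j\}$. If $X_E=0$, the output is $\langle y,c\rangle=\langle e_i,c\rangle=c_i$. By Lemma 7, the error probability is therefore at most
$$\frac{2k\tau+o(1)}{\frac34-o(1)}\le3k\tau+o(1).\qquad\square$$

### 4.1 List-decoding

Following Kopparty and Saraf [11], we simulate a noisy Hadamard codeword and apply the Goldreich–Levin algorithm [6], in its pairwise-independent form. Without small bias the walk need not be nearly uniform on cosets. We compensate for this by rejection sampling.

**Proof of Theorem 4.** Define a randomized procedure $\Phi(z)$ for $z\in\mathbb F_q^n$, with fresh coins at each call. With probability $h(z)/2$, it samples a walk conditioned on $y\in z+C^\perp$ and returns $\langle y,v\rangle$. Otherwise it returns a uniform element of $\mathbb F_q$.

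Let $z$ be uniform. Since $C^\perp$ has $N$ cosets, the first branch has total probability $\frac12$, and given that branch the walk has its unconditioned distribution. In that branch, the error $\Delta=\Phi(z)-\langle z,c\rangle$ equals $\langle y,v-c\rangle$. Since $\beta(v-c)\ge\xi$, for every $\lambda\ne0$ we get
$$\mathbb E\,\psi(\lambda\Delta)=\tfrac12p(\beta(v-c))=:\sigma\ge\tfrac12\xi^k.$$
By Fourier inversion, $\Pr[\Delta=0]=\Pr[\Delta=b]+\sigma$ for every $b\ne0$.

Let $J=\lceil1000\,\xi^{-2k}\rceil$, and let $d$ be least with $(q^d-1)/(q-1)\ge J$. Then $q^d\le q^2J$. Fix pairwise linearly independent vectors $\theta_1,\dots,\theta_J\in\mathbb F_q^d$. Choose independent uniform $z_1,\dots,z_d\in\mathbb F_q^n$, and put $w_j=\sum_a\theta_{j,a}z_a$. The $w_j$ are uniform and pairwise independent.

For each $g\in\mathbb F_q^d$, let $G_g(z)$ be a most frequent value among
$$\Phi(z+w_j)-\langle\theta_j,g\rangle,\qquad j=1,\dots,J.$$
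The algorithm indexed by $g$, on input $i$, chooses a uniform $z$ and outputs $G_g(e_i+z)-G_g(z)$. It makes at most $2Jk$ queries.

Consider $g=(\langle z_a,c\rangle)_{a\le d}$. For fixed $z$, the $J$ votes equal $\langle z,c\rangle$ plus pairwise independent copies of $\Delta$. The variances of the $q$ vote counts thus sum to at most $J$. A wrong value can win only if some count deviates from its mean by at least $J\sigma/2$. By Chebyshev's inequality and a union bound, this has probability at most $4/(J\sigma^2)\le\frac1{60}$.

By Markov's inequality, with probability at least $\frac9{10}$ over $z_1,\dots,z_d$, the procedure $G_g$ errs on a uniform input with probability at most $\frac16$. In that event, for every $i$, both calls are correct with probability at least $\frac23$, and their difference is $c_i$. □

## 5 Lower bounds on the number of queries

Call a coordinate $*$ of $C$ *$j$-hidden* if, for every set $I$ of at most $j$ other coordinates, some codeword $c^I$ vanishes on $I$ and has $c^I_*=1$. Equivalently, as a linear form on $C$, the coordinate $*$ is not a linear combination of at most $j$ others.

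**Lemma 11.** *Suppose that $*$ is $j$-hidden and $e_*\notin C$. Then a self-corrector with $\tau\ge1/n$ needs at least $j+1$ queries, and a strong tester needs at least $j+2$.*

*Proof.* For $a\in\{0,1\}$, choose a uniform codeword with $c_*=a$, and obtain $v$ by setting coordinate $*$ to zero. Adding $c^I$ shows that the distribution of $v$ on any $j$ coordinates does not depend on $a$. Every transcript of an adaptive $j$-query algorithm therefore has the same probability for both values of $a$. The algorithm cannot output $a$ with probability above $\frac12$ in both cases.

On any $j+1$ coordinates, $e_*$ agrees with either $0$ or some $c^I$. A $(j+1)$-query tester that always accepts codewords thus accepts $e_*$ with probability $1$. □

**Proof of Theorem 3.** Let $Q$ run over the powers of $q$, and let $\mathrm{Tr}:\mathbb F_Q\to\mathbb F_q$ be the trace. Put $s=r-1$, so that $1\le s<t/\gamma$. Each code below has a special coordinate $*$, and its large distance ensures that $e_*\notin C$. By Lemma 11, we need $*$ to be $s$-hidden for part 1 and $(s+1)$-hidden for part 2.

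*Part 1.* We add one coordinate to a Reed–Solomon code concatenated with a Hadamard code, a standard source of small bias [1]. As in [3], repetition adjusts the length.

Choose $w$ with $\max\{2,s/t\}<w<1/\gamma$. The messages are the polynomials
$$f(X)=aX^s+f_{s-1}X^{s-1}+\dots+f_0,\qquad a\in\mathbb F_q,\quad f_0,\dots,f_{s-1}\in\mathbb F_Q.$$
The ordinary coordinates are $\mathrm{Tr}(\lambda f(x))$ for $(x,\lambda)\in\mathbb F_Q^2$, each repeated $\lceil Q^{w-2}\rceil$ times. The special coordinate is $a$.

We have $n=\Theta(Q^w)$, so $|C|=qQ^s\le n^t$ for large $Q$. A nonzero $f$ has at most $s$ roots, so its codeword has weight $1-\frac1q+O(1/Q)$. Since $1/Q=o(n^{-\gamma})$, this is a biased $(t,\gamma)$-code. Any $s$ ordinary coordinates involve at most $s$ points $x$, and some monic polynomial of degree $s$ vanishes at all of them. Hence $*$ is $s$-hidden.

*Part 2, for $q=2$.* Extend the messages above by a bit $b$. The ordinary coordinates become $\mathrm{Tr}(\lambda f(x))+b$, and the special coordinate becomes $a+sb$. The size doubles. Words with $f\ne0$ still have weight $\frac12+O(1/Q)$, and the word with $(f,b)=(0,1)$ has weight at least $1-1/n$. So this is a $(t,\gamma)$-code for large $Q$.

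Suppose that $*$ is the sum of $j$ ordinary coordinates. Restricting to $b=0$ gives $j\ge s+1$, by part 1. Evaluating at $(f,b)=(0,1)$ gives $j\equiv s\pmod2$. Thus $j\ge s+2$, and $*$ is $(s+1)$-hidden.

*Part 2, for $\frac32<t/\gamma<2$.* Here $s=1$, and we use the classical elliptic quadric code. Choose $w$ with $\max\{3,3/t\}<w<2/\gamma$. The messages are the functions $\mathbb F_{Q^2}\to\mathbb F_Q$ given by
$$f(x)=ax^{Q+1}+bx+b^Qx^Q+d,\qquad a\in\mathbb F_q,\quad b\in\mathbb F_{Q^2},\quad d\in\mathbb F_Q.$$
The ordinary coordinates are $\mathrm{Tr}(\lambda f(x))$ for $x\in\mathbb F_{Q^2}$ and $\lambda\in\mathbb F_Q^*$, each repeated $\lceil Q^{w-3}\rceil$ times. The special coordinate is $a$. Again $n=\Theta(Q^w)$, and $|C|=qQ^3\le n^t$ for large $Q$.

A nonzero $f$ has at most $Q+1$ roots, so its weight on the ordinary coordinates is at least
$$\Big(1-\frac1q\Big)\frac Q{Q-1}\Big(1-\frac{Q+1}{Q^2}\Big)=\Big(1-\frac1q\Big)\Big(1-\frac1{Q^2-Q}\Big).$$
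Since $Q^{-2}+1/n=o(n^{-\gamma})$, this is a $(t,\gamma)$-code.

The functions with $a=0$ are all the $\mathbb F_Q$-affine maps, and these can take arbitrary values at two distinct points. So for any two points, some $f$ with $a=1$ vanishes at both. Hence $*$ is $2$-hidden. □

## 6 Conclusion and future work

Polynomial size and distance $1-\frac1q-n^{-\gamma}$ suffice for strong local testing, self-correction and local list-decoding over every finite field. When $\gamma<\frac12$ and $t/\gamma>1$ is not an integer, we determined the worst-case number of queries for testing and correcting exactly for biased codes, and to within one query in general.

Closing that gap for all parameters remains open. So does the exact answer when $t/\gamma$ is an integer or $\gamma\ge\frac12$. We have not tried to optimize the list size or the number of queries in Theorem 4.
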